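\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Convergence Rates of Inexact Proximal-Gradient Methods with Decreasing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite convex minimization when both the gradient and the proximity operator are computed with errors that decrease along the iterations. For every pair of nonincreasing error tolerances, we determine the smallest worst-case error that any randomized method can achieve, up to a factor that tends to one as this error tends to zero. It is attained by a new accelerated proximal-gradient method that occasionally re-evaluates old points at the current accuracy. In particular, the $O(1/k^2)$ rate is achievable if and only if the gradient and proximal errors are $O(1/k^2)$ and $O(1/k^4)$, respectively. A deterministic variant has the optimal order at all iterations simultaneously.
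\end{abstract}

\section{Introduction}

Many problems in machine learning and signal processing have the composite form
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\; f(x):=g(x)+h(x),
\end{equation}
where $g$ and $h$ are convex and $g$ has an $L$-Lipschitz gradient. Accelerated proximal-gradient methods~\cite{BT,Nes13} solve~\eqref{eq:problem} at the rate $O(1/k^2)$. Each iteration uses one gradient of $g$ and one evaluation of
\begin{equation}\label{eq:prox}
\prox_L(y)=\arg\min_x\;\frac L2\|x-y\|^2+h(x).
\end{equation}
For total-variation, overlapping-group and many other regularizers, \eqref{eq:prox} is solved by an inner algorithm whose tolerance is tightened as the outer iterations proceed.

The standard guarantee for this situation is due to Schmidt, Le Roux and Bach~\cite[Proposition~2]{SLB}. Suppose that $\|x_0-x^*\|\le R$, that the $k$th gradient has error $e_k$, and that the $k$th proximal problem is solved to accuracy $\ve_k$. If $\delta_k\ge\|e_k\|+\sqrt{2L\ve_k}$, the classical accelerated method satisfies
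\begin{equation}\label{eq:slb}
f(x_N)-f(x^*)\le\frac{2L}{(N+1)^2}\bigg(R+\frac2L\sum_{k=1}^Nk\delta_k+\Big(\frac2L\sum_{k=1}^Nk^2\ve_k\Big)^{1/2}\bigg)^2 .
\end{equation}
This gives the accelerated rate when $\{k\delta_k\}$ is summable. It leaves open how much of the dependence on the errors comes from the method, and how much is unavoidable.

In this work we replace the right-hand side of~\eqref{eq:slb} by the best possible one. We define a number $V_N$ as the value of an explicit finite-dimensional concave program built from the tolerances. No method can guarantee an error below $V_N$ (Proposition~\ref{prop:lower}). We then introduce a method that uses the same two operations per iteration as the classical one (Proposition~\ref{prop:method}), and show that with random re-evaluations it achieves $(1+o(1))V_N$, uniformly over all nonincreasing tolerances (Proposition~\ref{prop:upper}). Among the explicit consequences (Proposition~\ref{prop:explicit}) is
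\[
V_N\le\frac{LR^2+2R\sum_{k=1}^Nk\delta_k}{N(N+1)},
\]
which halves the leading constant of~\eqref{eq:slb} and is linear rather than quadratic in the errors. Finally, we give a deterministic variant that does not need to know $N$ (Proposition~\ref{prop:anytime}).

\section{Related Work}

Several authors have refined the analysis of~\cite{SLB}. Villa et al.~\cite{Villa} allow $\ve_k$ to decay more slowly, but under a stronger notion of approximate proximal point. Aujol and Dossal~\cite{AD} trade acceleration for stability by reducing the momentum, and Hamadouche et al.~\cite{Ham} give refined deterministic and probabilistic bounds. Barr\'e, Taylor and Bach~\cite{BTB} compute worst cases of inexact proximal methods and design an optimized proximal-point method for relative errors. These works analyze particular methods and do not determine the best error over all methods.

For gradient errors alone, accelerated methods were studied in~\cite{dA,DGN}. Under a fixed error level $\delta$, the order $LR^2/N^2+R\delta$ is known to be achievable on bounded domains, or by regularization or early stopping~\cite{dA,Vasin}. Liu and Davanloo Tajbakhsh~\cite{LT} treat varying gradient errors for $h=0$, with a lower bound for a restricted class of methods. Zoll and Grimmer~\cite{ZG} design optimal methods for inexactly smooth functions, which is a different model.

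Without errors, sharp constants have been obtained through performance estimation~\cite{DT}. The optimized gradient method~\cite{KF} is exactly optimal when $h=0$~\cite{Drori}. OptISTA~\cite{JDR} is exactly optimal for~\eqref{eq:problem}, with an error asymptotic to $LR^2/N^2$. It uses proximal step sizes that depend on $N$ and grow with it, so it lies outside the model~\eqref{eq:prox} in which $\ve_k$ is measured. Like these methods, ours gains a factor of two from co-coercivity of the gradient.

Our proofs adapt several known ideas. Hard instances built from smoothed maxima of affine functions appear in~\cite{GN,Drori}, and nearly orthogonal hidden directions are the usual way to treat randomized methods~\cite{WS}. Pulling the iterates toward $x_0$ is a form of Tikhonov regularization. Randomly querying one point at several accuracies is the principle of multilevel gradient estimators~\cite{Hu,PJ}. Those works, like~\cite{VG}, choose the accuracies so as to reduce a total cost. Here the accuracies and their order are prescribed, and we seek the sharp constant.

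\section{Notation and Assumptions}

We consider methods that make two calls at each iteration $k$. The first, at a point $y$ chosen by the method, returns $g'(y)+e_k$ with $\|e_k\|\le\sigma_k^g$. The second, at a point $r$ chosen afterwards, returns an $x$ such that
\begin{equation}\label{eq:inexact}
\frac L2\|x-r\|^2+h(x)\le\ve_k+\min_{x'}\Big\{\frac L2\|x'-r\|^2+h(x')\Big\}.
\end{equation}
We abbreviate~\eqref{eq:inexact} by $x\approx\prox_L(r)$. This is the error model of~\cite{SLB}. We put
\[
\sigma_k^h=\sqrt{2L\ve_k},\qquad\delta_k=\sigma_k^g+\sigma_k^h,
\]
and let $\nu$ range over $\{g,h\}$. All propositions use the following assumptions, denoted by (\textbf H):
\begin{itemize}
\item $g$ is convex and differentiable, and $g'$ is $L$-Lipschitz;
\item $h$ is proper, convex and lower semi-continuous;
\item $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$;
\item the tolerances $\{\sigma_k^g\}$ and $\{\sigma_k^h\}$ are nonincreasing.
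\end{itemize}

A method knows $x_0$, $L$, $R$, $N$ and the tolerances. It may be randomized, and it outputs a point $\hat x$ after $N$ iterations. The problem is fixed before the run, and the errors may depend adversarially on the problem and on the past of the run. The \emph{minimax error} is
\[
\Err_N=\inf\;\sup\;\mathbb E\big[f(\hat x)-f(x^*)\big],
\]
where the infimum is over methods and the supremum is over dimensions, problems satisfying (\textbf H), and admissible errors.

\section{Minimax Rates of Inexact Proximal-Gradient Methods}

Fix $N$, and put $n=N+1$ and $\sigma_n^\nu=\sigma_N^\nu$. For $u\in\mathbb R_+^n$ and $1\le k\le n$, let
\begin{equation}\label{eq:H}
H_k^\nu(u)=\max\Big\{\sum_{j=k+1}^n\xi_ju_j\;:\;\sum_{j=i}^n\xi_j^2\le(\sigma_i^\nu)^2\ \text{ for all }k<i\le n\Big\},
\end{equation}
with $H_n^\nu=0$. Define
\begin{equation}\label{eq:V}
V_N=\max_{\gamma,u\in\mathbb R_+^n,\ \|u\|\le R}\ \ \min_{1\le k\le n}\Big\{\gamma_ku_k+H_k^g(u)+H_k^h(u)-\frac1L\sum_{j=k}^n\gamma_j^2\Big\}.
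\end{equation}
This is a concave maximization problem in the squares of the variables.

\begin{proposition}[Arbitrary methods - Lower bound]\label{prop:lower}
Under (\textbf H), we have $\Err_N\ge V_N$ for all $N\ge1$.
\end{proposition}

All proofs are in the Appendix. In the hard instance, $u_k$ is the coordinate of $x^*-x_0$ along the direction uncovered at iteration $k$, and $\gamma_k$ is the slope in that direction. The vector $\xi$ is a part of the slope that the errors conceal. A method can return to an old point at any later iteration $i$, so whatever is still concealed at that time must fit within the tolerance $\sigma_i^\nu$. This explains the nested constraints in~\eqref{eq:H}. They are specific to decreasing errors: for constant tolerances, all but the first are redundant.

We now describe the method. Its parameters are $\kappa\in(0,1)$, an initial weight $A_1=C_1>0$, and, for $k\ge2$, \emph{anchor} points $z_k$ and numbers $a_k,b_k,c_k\ge0$ and $C_k$ such that
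\begin{equation}\label{eq:cond}
A_k=A_{k-1}+a_k,\qquad 0<C_k\le C_{k-1}+c_k-b_k,\qquad a_k^2\le2(1-\kappa)A_{k-1}C_k .
\end{equation}
The first iteration is $v_1=x_1\approx\prox_L\big(x_0-(g'(x_0)+e_1)/L\big)$, and we set $a_1=0$ and $s_1=\bar s_1=t_1=0$. For $k\ge2$, let
\[
P_k(s)=\frac{C_{k-1}v_{k-1}+c_kz_k-a_{k-1}\big(t_{k-1}+\frac12(s_{k-1}+s)\big)}{C_{k-1}+c_k},\qquad
\beta_k=\frac{a_ka_{k-1}}{2A_{k-1}(C_{k-1}+c_k)},
\]
and compute
\begin{equation}\label{eq:method}
\begin{aligned}
y_k&=\frac{2A_{k-1}x_{k-1}+a_kP_k(\bar s_{k-1})}{2A_{k-1}+a_k},\qquad&
s_k&=\frac{g'(y_k)+e_k}{L},\\
v_k&=P_k(s_k),&
\bar s_k&=\beta_k\bar s_{k-1}+(1-\beta_k)s_k,\\
r_k&=\frac{A_{k-1}x_{k-1}+a_kv_k}{A_k}-s_k,&
x_k&\approx\prox_L(r_k),\qquad t_k=r_k-x_k .
\end{aligned}
\end{equation}
We call this the \emph{trapezoidal} method, because $v_k$ is updated with the average of two consecutive gradients. The second of these is not yet available when $y_k$ is formed, so it is predicted by the moving average $\bar s_{k-1}$.

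\begin{proposition}[Trapezoidal method - General parameters]\label{prop:method}
Assume (\textbf H) and~\eqref{eq:cond}, and run $K\ge1$ iterations. Put $e_{K+1}=0$ and
\[
q_k^g=-\tfrac12(e_k+e_{k+1}),\qquad q_k^h=L\big(x_k-\prox_L(r_k)\big).
\]
Then $\|q_k^\nu\|\le\sigma_k^\nu$, and
\begin{equation}\label{eq:general}
\begin{aligned}
A_K\big(f(x_K)-f(x^*)\big)\le{}&\frac{LC_1}2\Big(R+\frac{2\delta_1}L\Big)^2+\sum_{k=2}^K\Big(\frac{Lc_k}2\|z_k-x^*\|^2+\frac{4A_k^2\delta_k^2}{\kappa LA_{k-1}}\Big)\\
&+\sum_{k=2}^K\Big(a_k\ip{q_k^g+q_k^h}{v_k-x^*}-\frac{Lb_k}2\|v_k-x^*\|^2\Big).
\end{aligned}
\end{equation}
If all tolerances are zero, we may take $\kappa=0$ and omit the terms involving $\kappa$.
\end{proposition}

Without errors, the choice $C_k=1$, $b_k=c_k=0$, $a_k=\sqrt{2A_{k-1}}$ gives $A_k\sim k^2/2$. Hence $f(x_k)-f(x^*)\le(1+o(1))LR^2/k^2$. This is the leading constant of OptISTA, obtained with a constant proximal step size and no horizon. With errors and $b_k>0$, each term of the last sum is at most $a_k^2\delta_k^2/(2Lb_k)$.

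This last estimate is tight only when the error is aligned with $v_k-x^*$. In that case the error itself carries information about $x^*$, and once the tolerance has decreased we can measure it by repeating the old call. The measurement yields a useful anchor. A bounded number of randomly chosen re-evaluations turns out to be enough to match the lower bound, which is our main result.

\begin{proposition}[Trapezoidal method with re-evaluations - Optimality]\label{prop:upper}
For every $\eta>0$ there is a $v_\eta>0$, depending only on $\eta$, with the following property. Assume (\textbf H) and $V_N\le v_\eta LR^2$. Then recursion~\eqref{eq:method}, with suitable parameters and random re-evaluations, produces a point $\hat x$ with
\[
\mathbb E\big[f(\hat x)-f(x^*)\big]\le(1+\eta)V_N
\]
within $N$ iterations, re-evaluations included. Consequently,
\[
V_N\le\Err_N\le(1+\eta)V_N .
\]
\end{proposition}

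No regularity is needed beyond monotonicity. The two tolerance sequences may decay at unrelated rates, have jumps, or depend on $N$. When both are constant, the method is deterministic. The next proposition makes the result explicit.

\begin{proposition}[Minimax error - Explicit rates]\label{prop:explicit}
Under (\textbf H), for every $1\le m\le N$,
\begin{equation}\label{eq:explicit}
V_N\le\frac{LR^2+2R\sum_{i=1}^mi\,\delta_{N-m+i}}{m(m+1)},\qquad
V_N\le\frac{LR^2+4R\big(\sum_{i\ge0:\,2^i\le n}(4^i\delta_{2^i})^2\big)^{1/2}}{N(N+1)} .
\end{equation}
For fixed tolerance sequences with $\delta_k\to0$, we have $\Err_N\sim V_N$ as $N\to\infty$, and:
\begin{itemize}
\item[(a)] $\Err_N=O(1/N^2)$ if and only if $\delta_k=O(1/k^2)$;
\item[(b)] $\Err_N\sim LR^2/N^2$ if and only if $\delta_k=o(1/k^2)$;
\item[(c)] if $\delta_k\sim ck^{-\alpha}$ with $c>0$ and $0<\alpha<2$, then $\Err_N\sim R\delta_N$.
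\end{itemize}
\end{proposition}

Thus summability of $\{k\delta_k\}$ is not needed, even to keep the error-free constant. For comparison, \eqref{eq:slb} gives $O(\log^2N/N^2)$ when $\alpha=2$ and $O(N^{2-2\alpha})$ when $1<\alpha<2$, and it does not give convergence when $\alpha\le1$. The second bound in~\eqref{eq:explicit} shows the effect of the nested constraints: errors from different dyadic ranges of iterations add in squares, although they are adversarial.

Finally, we give up the sharp constant in exchange for a deterministic method that does not depend on $N$. Define the effective number of iterations by
\[
T_0=0,\qquad T_k=\min\Big\{T_{k-1}+1,\ \sqrt{LR/\delta_k}\Big\}.
\]

\begin{proposition}[Trapezoidal method - All iterations]\label{prop:anytime}
Assume (\textbf H) and $\delta_1\le LR$. Run~\eqref{eq:method} with $\kappa=1/2$, $A_1=C_1=1$, $z_k=x_0$, and
\[
a_k=\frac{4A_{k-1}}{T_{k-1}},\qquad b_k=\frac{a_k}{T_{k-1}^2},\qquad C_k=\frac{16A_{k-1}}{T_{k-1}^2},\qquad c_k=C_k-C_{k-1}+b_k .
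\]
Then, for all $k\ge1$,
\[
f(x_k)-f(x^*)\le824\,\frac{LR^2}{T_k^2},\qquad\text{while}\qquad\Err_k\ge\frac1{40}\,\frac{LR^2}{T_k^2}.
\]
\end{proposition}

This method converges whenever $\delta_k\to0$. If $\delta_k\le cLRk^{-\alpha}$ with $0<\alpha\le2$, then induction gives $T_k\ge\min\{1,c^{-1/2}\}k^{\alpha/2}$, so the rate is $O(k^{-\alpha})$. For a single prescribed horizon, the same order can be obtained from~\eqref{eq:slb} by using only the last iterations. Here one run attains it for every $k$.

\section{Discussion}

Propositions~\ref{prop:lower} and~\ref{prop:upper} settle the convex case of the model of~\cite{SLB} for nonincreasing tolerances, up to a factor $1+o(1)$. They concern the best method, and do not improve the guarantee of the classical recursion itself. Unlike that recursion, our methods use $R$ and the tolerances. The threshold $v_\eta$ given by our proof is very small, the constants in Proposition~\ref{prop:anytime} are not optimized, and we have not tested the methods numerically. As usual, the lower bound needs a large dimension and black-box access to $g$ and $h$.

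We do not know whether a deterministic method can attain $(1+o(1))V_N$ for all nonincreasing tolerances. It would also be interesting to find the analogue of $V_N$ for strongly convex problems, which we have not treated.

\section*{Appendix: Proofs of the propositions}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Replacing $f$ by $f(x_0+R\,\cdot)/(LR^2)$ divides $\sigma_k^\nu$ by $LR$, and divides $\Err_N$ and $V_N$ by $LR^2$. We therefore assume that $L=R=1$ and $x_0=0$. We write $H_k=H_k^g+H_k^h$, and $F_k$ for the $k$th term of the minimum in~\eqref{eq:V}. Monotonicity of the tolerances gives, for $\|u\|\le1$ and $j>k$,
\begin{equation}\label{eq:Hfacts}
H_k^\nu(u)\ge H_j^\nu(u)\ge0,\qquad\delta_ju_j\le H_k(u)\le\delta_k .
\end{equation}
Replacing a $\gamma_k>u_k/2$ by $u_k/2$ decreases no $F_j$. So the maximum in~\eqref{eq:V} is attained at a point with $\gamma_k\le u_k/2$ for all $k$. Taking $u$ positive and $\gamma$ a small multiple of $u$ shows that $V_N>0$.

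We start with two lemmas. The first is standard, and plays the role of~\cite[Lemma~2]{SLB}.

\begin{lemma}\label{lem:prox}
Let $\psi$ be proper, convex and lower semi-continuous. Let $\bar x$ minimize $\psi+\frac12\|\cdot-r\|^2$, let $x$ be an $\ve$-minimizer, and put $q=x-\bar x$. Then $\|q\|\le\sqrt{2\ve}$, and for all $x'$,
\[
\psi(x)\le\psi(x')+\ip{r-x+q}{x-x'}+\ve .
\]
\end{lemma}

\begin{proof}
Expanding $\|x-r\|^2$ around $\bar x$ gives $\psi(x)\le\psi(\bar x)+\ip{r-\bar x}{q}+\ve-\frac12\|q\|^2$. Since $r-\bar x\in\partial\psi(\bar x)$, we obtain
$\psi(x)\le\psi(x')+\ip{r-\bar x}{x-x'}+\ve-\frac12\|q\|^2$.
This implies the second claim, and $x'=x$ gives the first.
\end{proof}

The second lemma turns successive measurements $\hat q_j$ of an error $q$ into anchors $\hat z_j$.

\begin{lemma}\label{lem:anchor}
Let $0=w_{-1}<w_0\le\dots\le w_p$ and $\hat q_0=0$, and suppose that $\|q-\hat q_j\|\le\sigma_j$ for $0\le j\le p$. Define $\hat z_0=v$ and $\hat z_j=\hat z_{j-1}-w_{j-1}(\hat q_j-\hat q_{j-1})$. Then, for all $x$,
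\[
\frac12\sum_{j=1}^p\Big(\frac1{w_{j-1}}-\frac1{w_j}\Big)\|\hat z_j-x\|^2\le\frac{\|v-x\|^2}{2w_0}-\ip q{v-x}+\frac12\sum_{j=0}^p(w_j-w_{j-1})\sigma_j^2 .
\]
\end{lemma}

\begin{proof}
Let $Q_j=\frac1{2w_j}\|\hat z_j-x-w_j(q-\hat q_j)\|^2$. By the definition of $\hat z_j$, we also have
$Q_{j-1}=\frac1{2w_{j-1}}\|\hat z_j-x-w_{j-1}(q-\hat q_j)\|^2$. Hence
\[
Q_{j-1}-Q_j=\frac12\Big(\frac1{w_{j-1}}-\frac1{w_j}\Big)\|\hat z_j-x\|^2-\frac{w_j-w_{j-1}}2\|q-\hat q_j\|^2 .
\]
Sum over $j$, use $Q_p\ge0$, and expand $Q_0$.
\end{proof}

\subsection{Lower bound for arbitrary methods}

We prove Proposition~\ref{prop:lower}. Fix a maximizer $(\gamma,u)$ of~\eqref{eq:V} with $\gamma_k\le u_k/2$, and evaluate all $H_k^\nu$ at this $u$. Put $\zeta_k=V_N+\sum_{j=k}^n\gamma_j^2$ for $k\le n+1$. Then $\zeta_k\le\gamma_ku_k+H_k$ for $k\le n$.

\subsubsection{Splitting the instance between $g$ and $h$}

We first find $\lambda_k^\nu\ge0$ and $\zeta_k^\nu$ with $\lambda_k^g+\lambda_k^h=1$ and $\zeta_k^g+\zeta_k^h=\zeta_k$, such that
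\begin{equation}\label{eq:split}
\zeta_{k+1}^\nu=\zeta_k^\nu-\lambda_k^\nu\gamma_k^2,\qquad\zeta_k^\nu\le\lambda_k^\nu\gamma_ku_k+H_k^\nu\qquad(1\le k\le n).
\end{equation}
The sequence $\bar H_k=\min\{H_k,\zeta_{k+1}\}$ is nonincreasing, and $\bar H_n=0$. Put $\bar H_n^\nu=0$. Going backwards, choose $(\bar H_k^g,\bar H_k^h)$ with sum $\bar H_k$ on the segment from $(\bar H_{k+1}^g,\bar H_{k+1}^h)$ to $(H_k^g,H_k^h)$. By~\eqref{eq:Hfacts}, $\bar H_{k+1}^\nu\le\bar H_k^\nu\le H_k^\nu$.

Let $X_k=\zeta_k-\bar H_k=\max\{\zeta_k-H_k,\gamma_k^2\}$, which lies in $[\gamma_k^2,\gamma_ku_k]$. Going forwards from $\lambda_1^\nu=1/2$, we maintain $\zeta_k^\nu=\bar H_k^\nu+\lambda_k^\nu X_k$, which implies the inequality in~\eqref{eq:split}. Define $\zeta_{k+1}^\nu$ by the equality in~\eqref{eq:split}. For $k<n$, the two numbers
\[
\zeta_{k+1}^\nu-\bar H_{k+1}^\nu=\lambda_k^\nu(X_k-\gamma_k^2)+\bar H_k^\nu-\bar H_{k+1}^\nu
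\]
are nonnegative and sum to $X_{k+1}$. They can therefore be written as $\lambda_{k+1}^\nu X_{k+1}$.

\subsubsection{Defining the functions and the answers}

Fix $\eta\in(0,1)$. Let $p_1^g,p_1^h,\dots,p_n^g,p_n^h$ be orthonormal vectors, to be chosen in this order. Put $\bar p_k=\sum_\nu\sqrt{\lambda_k^\nu}\,p_k^\nu$ and $x^*=\sum_ku_k\bar p_k$. Let $(\xi_{kj}^\nu)_{j>k}$ attain $H_k^\nu$, and define
\[
G_k^\nu=(1-\eta)\Big(\sqrt{\lambda_k^\nu}\,\gamma_kp_k^\nu+\sum_{j>k}\xi_{kj}^\nu\bar p_j\Big),\qquad
\psi_k^\nu(x)=(1-\eta)\zeta_k^\nu-k\eta-\ip{G_k^\nu}x ,
\]
with $G_0^\nu=0$ and $\psi_0^\nu=0$. Let $\psi^\nu$ equal $\max_{0\le k\le n}\psi_k^\nu$ on the closed unit ball and $+\infty$ outside it. Set
\[
h=\psi^h,\qquad g(y)=\min_x\Big\{\psi^g(x)+\frac12\|x-y\|^2\Big\}.
\]
The Moreau envelope $g$ is convex with a $1$-Lipschitz gradient, and $g'(y)$ is $y$ minus the minimizer above. Both functions are nonnegative, and by~\eqref{eq:split} both vanish at $x^*$. So (\textbf H) holds with $f(x^*)=0$.

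Consider the call of type $\nu$ at iteration $k\le N$, made at a point $y$, and drop the superscript $\nu$. The vectors up to $p_k=p_k^\nu$ have been chosen, and we call the others \emph{later} vectors. For $l\le k$, let $\hat G_l$ be $G_l$ with the terms $\xi_{lj}\bar p_j$, $j\ge k$, removed. By~\eqref{eq:H} and monotonicity,
\begin{equation}\label{eq:hidden}
\|G_l-\hat G_l\|\le(1-\eta)\sigma_k .
\end{equation}
For a probability vector $\mu$ on $\{0,\dots,k\}$, let $x(\mu)$ be the projection of $y+\sum_l\mu_l\hat G_l$ on the unit ball. Let $\tilde x(\mu)$ be the projection of $x(\mu)$ on the span of the chosen vectors.

For any continuous map $S$ from a nonempty compact convex subset of $\mathbb R^{k+1}$ to $\mathbb R^{k+1}$, there is a $\mu$ in that set with $\ip{S(\mu)}{\mu'-\mu}\le0$ for all $\mu'$ in the set~\cite{HS}. Taking $S_l(\mu)=\psi_l(\tilde x(\mu))$ gives a $\mu$ with
\begin{equation}\label{eq:vi}
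\sum_{l\le k}\mu_l\psi_l(\tilde x(\mu))=\max_{l\le k}\psi_l(\tilde x(\mu)).
\end{equation}
Take the lexicographically smallest such $\mu$, which is measurable in $y$, and put $x=x(\mu)$. The \emph{nominal answer} is $x$ for a proximal call and $y-x$ for a gradient call. It does not depend on the later vectors.

\subsubsection{Bounding the errors of the answers}

Suppose that $|\ip py|\le\tau\|y\|$ for $p=p_k$ and for all later vectors $p$. We show that the nominal answer is admissible if $\tau$ is small enough. The constants in $O(\tau)$ below do not depend on $y$, the vectors or the dimension.

Put $y'=y+\sum_l\mu_l\hat G_l$. Then $x=y'/\max\{1,\|y'\|\}$ and $\|y\|=O(\max\{1,\|y'\|\})$. It follows that $|\ip px|=O(\tau)$ for later vectors, and that $\ip{p_k}x\le\sqrt{\lambda_k}\gamma_k+O(\tau)$. By~\eqref{eq:split}, for $j>k$,
\[
\psi_k(x)\ge(1-\eta)\zeta_{k+1}-k\eta-O(\tau),\qquad\psi_j(x)\le(1-\eta)\zeta_{k+1}-(k+1)\eta+O(\tau).
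\]
For small $\tau$ we thus have $\psi(x)=\max_{l\le k}\psi_l(x)$. For $l\le k$, the component of $G_l$ along the later vectors has norm at most $\sigma_k$, so $|\psi_l(x)-\psi_l(\tilde x(\mu))|\le\sigma_kO(\tau)$. With~\eqref{eq:vi}, this gives $\psi(x)\le\sum_l\mu_l\psi_l(x)+\sigma_kO(\tau)$.

For $x'$ in the unit ball we have $\ip{x-y'}{x'-x}\ge0$. Using~\eqref{eq:hidden}, we obtain
\begin{align*}
\psi(x')+\tfrac12\|x'-y\|^2
&\ge\sum_l\mu_l\psi_l(x)+\tfrac12\|x-y\|^2+\Big\langle x-y-\sum_l\mu_lG_l,\,x'-x\Big\rangle+\tfrac12\|x'-x\|^2\\
&\ge\psi(x)+\tfrac12\|x-y\|^2-\sigma_kO(\tau)-\tfrac12(1-\eta)^2\sigma_k^2 .
\end{align*}
For small $\tau$, the point $x$ is therefore a $\sigma_k^2/2$-minimizer, including when $\sigma_k=0$. This is admissibility for a proximal call. By Lemma~\ref{lem:prox}, it also implies admissibility for a gradient call.

\subsubsection{Choosing the directions}

Fix a method and an integer $M\ge4n^2/(\eta\tau^2)$, and work in dimension $2n(M+1)$. Run the method against the nominal answers, counting its output as a last query. The law of each query $y$ depends only on the vectors chosen before it. The matrix $\mathbb E[yy^\top/\|y\|^2]$, with $0/0=0$, has trace at most one. Hence its quadratic form is at most $1/M$ on the unit vectors of some subspace of codimension at most $M$.

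Choose each vector orthogonal to the earlier ones and inside these subspaces for all queries so far, including the current one. Choose $p_n^g$ and $p_n^h$ after the output. By Markov's inequality and a union bound, with probability at least $1-\eta$ every query $y$ satisfies $|\ip py|\le\tau\|y\|$ for every $p$ chosen after it.

Let the actual oracle give the nominal answer when it is admissible, and the exact answer otherwise. On the event above, the actual and nominal runs coincide. Then either $\|\hat x\|>1$ and $f(\hat x)=\infty$, or
\[
f(\hat x)\ge\psi_n^h(\hat x)+\psi_n^g(\hat x)-\tfrac12\|G_n^g\|^2\ge(1-\eta)V_N-2n\eta-O(\tau).
\]
Since $f\ge0$, letting $\tau\to0$ and then $\eta\to0$ proves the proposition.\qed

\subsection{Trapezoidal method with general parameters}

We prove Proposition~\ref{prop:method}. The bounds on $q_k^\nu$ follow from Lemma~\ref{lem:prox} and monotonicity. Set $y_{K+1}=x_K$, $s_{K+1}=g'(x_K)$ and $A_0=0$. Let $\ell_k(x)=g(y_k)+\ip{g'(y_k)}{x-y_k}$ and $M_k=t_k+\frac12(s_k+s_{k+1})$. Define
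\begin{align*}
I_k&=A_k\big(\ell_{k+1}(x_k)+h(x_k)-f(x^*)\big),\\
\Phi_k&=I_k+\frac{C_k}2\Big\|v_k-\frac{a_k}{C_k}M_k-x^*\Big\|^2+\frac{(1-\kappa)A_{k-1}}4\|s_{k+1}-\bar s_k\|^2 .
\end{align*}
Since $\Phi_K\ge A_K(f(x_K)-f(x^*))$, it suffices to bound $\Phi_1$ and the increments $\Phi_k-\Phi_{k-1}$.

By Lemma~\ref{lem:prox} and the smoothness and convexity of $g$,
\[
f(x_1)-f(x^*)\le\ip{x_0-x_1}{x_1-x^*}+\tfrac12\|x_1-x_0\|^2+\delta_1\|x_1-x^*\|+\ve_1 .
\]
The first two terms on the right equal $\frac12\|x_0-x^*\|^2-\frac12\|x_1-x^*\|^2$. The exact proximal-gradient map is nonexpansive and fixes $x^*$, so $\|x_1-x^*\|\le1+\delta_1$. As $\ve_1\le\delta_1^2/2$ and $\ell_2\le g$, we get $\Phi_1\le\frac{C_1}2(1+2\delta_1)^2$.

Now fix $2\le k\le K$. Write $A=A_k$, $A'=A_{k-1}$, $a=a_k$, $M=M_k$, $q=q_k^g+q_k^h$, and
\[
\Delta=s_{k+1}-s_k,\qquad\chi=e_k-e_{k+1},\qquad\omega=s_k-\bar s_k=\beta_k(s_k-\bar s_{k-1}),\qquad\omega'=\omega+\Delta=s_{k+1}-\bar s_k .
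\]

\subsubsection{Bounding $I_k-I_{k-1}$}

We have $s_k+t_k=M-\Delta/2$ and $a(P_k(\bar s_{k-1})-v_k)=A'\omega$. Hence~\eqref{eq:method} gives
\begin{align*}
U&:=Ax_k-A'x_{k-1}-ax^*=a(v_k-x^*)-A(M-\Delta/2),\\
D&:=(A+A')y_k-Ax_k-A'x_{k-1}=A'\omega+A(M-\Delta/2).
\end{align*}
Applying Lemma~\ref{lem:prox} at $x'=x_{k-1}$ and $x'=x^*$, with weights $A'$ and $a$, yields
\[
Ah(x_k)-A'h(x_{k-1})-ah(x^*)\le\ip{t_k+q_k^h}U+A\ve_k .
\]
The affine function $\ell_{k+1}-\ell_k$ has gradient $\Delta+\chi$. Expressing $\ell_k$ and $\ell_{k+1}$ through their sum and difference gives the identity
\begin{align*}
A\ell_{k+1}(x_k)-A'\ell_k(x_{k-1})={}&\frac a2(\ell_k+\ell_{k+1})(x^*)+\Big\langle\frac{s_k+s_{k+1}}2+q_k^g,\,U\Big\rangle\\
&+\frac{A+A'}2(\ell_{k+1}-\ell_k)(y_k)-\frac12\ip{\Delta+\chi}D .
\end{align*}
The first term on the right is at most $ag(x^*)$. The inequality $g(x)\ge g(y)+\ip{g'(y)}{x-y}+\frac12\|g'(x)-g'(y)\|^2$ from~\cite[Theorem~2.1.5]{Nes04} gives $(\ell_{k+1}-\ell_k)(y_k)\le-\frac12\|\Delta+\chi\|^2$. Adding the bounds for $g$ and $h$, we obtain
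\[
I_k-I_{k-1}\le\ip{M+q}U-\frac12\ip{\Delta+\chi}D-\frac{A+A'}4\|\Delta+\chi\|^2+A\ve_k .
\]
Substitute $U$ and $D$, use $q+\chi/2=q_k^h-e_{k+1}$, and drop the term in $\|\chi\|^2$. This gives
\begin{equation}\label{eq:I}
I_k-I_{k-1}\le a\ip{M+q}{v_k-x^*}-A\|M\|^2+\frac{A'}4\big(\|\omega\|^2-\|\omega'\|^2\big)+E,
\end{equation}
where
\[
E=-A\ip{q_k^h-e_{k+1}}M+\frac A2\ip{q_k^h-e_k}{\omega'-\omega}-\frac{A'}2\ip\chi{\omega'}+A\ve_k .
\]
Without errors, $E=0$. Otherwise, by the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{eq:E}
\begin{aligned}
E&\le A\delta_k\big(\|M\|+\tfrac12\|\omega\|+\tfrac32\|\omega'\|\big)+\tfrac12A\delta_k^2\\
&\le\kappa A\|M\|^2+\frac{\kappa A'}4\big(\|\omega\|^2+\|\omega'\|^2\big)+\frac{4A^2\delta_k^2}{\kappa A'},
\end{aligned}
\end{equation}
where we used $\frac14+\frac14+\frac94+\frac12\le4$.

\subsubsection{Bounding the function values}

By~\eqref{eq:cond}, $a^2/(2C_k)\le(1-\kappa)A$, and so
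\[
a\ip M{v_k-x^*}\le\frac{C_k}2\|v_k-x^*\|^2-\frac{C_k}2\Big\|v_k-\frac a{C_k}M-x^*\Big\|^2+(1-\kappa)A\|M\|^2 .
\]
Together with~\eqref{eq:I} and~\eqref{eq:E}, this gives
\[
\Phi_k\le I_{k-1}+\frac{C_k}2\|v_k-x^*\|^2+\frac{(1+\kappa)A'}4\|\omega\|^2+a\ip q{v_k-x^*}+\frac{4A^2\delta_k^2}{\kappa A'} .
\]
It remains to compare the two squares with those in $\Phi_{k-1}$. The point $v_k$ is the average of $v_{k-1}-\frac{a_{k-1}}{C_{k-1}}M_{k-1}$ and $z_k$, with weights $C_{k-1}$ and $c_k$. By convexity and~\eqref{eq:cond},
\[
(C_k+b_k)\|v_k-x^*\|^2\le C_{k-1}\Big\|v_{k-1}-\frac{a_{k-1}}{C_{k-1}}M_{k-1}-x^*\Big\|^2+c_k\|z_k-x^*\|^2 .
\]
Both $C_k$ and $C_{k-1}$ are at most $C_{k-1}+c_k$. So~\eqref{eq:cond} at $k$ and $k-1$ gives $A'\beta_k^2\le(1-\kappa)^2A_{k-2}$, and this also holds for $k=2$ because $\beta_2=0$. Hence
\[
(1+\kappa)A'\|\omega\|^2\le(1-\kappa)A_{k-2}\|s_k-\bar s_{k-1}\|^2 .
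\]
Thus $\Phi_k-\Phi_{k-1}$ is at most the sum of the terms with index $k$ in~\eqref{eq:general}. Summing over $k$ completes the proof.\qed

\subsection{Trapezoidal method with re-evaluations}

We prove Proposition~\ref{prop:upper}. Let $V=V_N$ and fix $\tau\in(0,1/10]$. In this subsection, $O(\tau)$ hides absolute constants. The notation $o(1)$ refers to $V\to0$ with $\tau$ fixed, and is uniform in $N$ and the tolerances.

\subsubsection{Simplifying the tolerances}

We make three changes. A method for the modified problem is also a method for the original one.

First, if $N>N':=\lceil1/(\tau\sqrt V)\rceil$, we keep only the last $N'$ iterations. We claim that the new value $V'$ of~\eqref{eq:V} is at most $V/(1-\tau)$. We may assume that $V'>V$. Take a maximizer $(\gamma,u)$ for $V'$ and let $\zeta_k=V'+\sum_{j\ge k}\gamma_j^2$. Then
\[
\sum_k\frac{\gamma_ku_k}{\zeta_k}\le\Big(\sum_k\frac{\gamma_k^2}{\zeta_k^2}\Big)^{1/2}\le\bigg(\sum_k\Big(\frac1{\zeta_{k+1}}-\frac1{\zeta_k}\Big)\bigg)^{1/2}\le\frac1{\sqrt V}.
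\]
So some $k$ has $\gamma_ku_k\le\tau\zeta_k$, and hence $H_k\ge(1-\tau)\zeta_k$. In the original problem, pad $u$ with initial zeros, and use the slopes $0$ up to this index and $(1-\tau)\gamma_j$ after it. By~\eqref{eq:Hfacts}, every $F_j$ is then at least $(1-\tau)V'$, which proves the claim.

Second, we replace $\sigma_k^\nu$ by $\max\{\sigma_k^\nu,\tau V\}$. This increases each $H_k^\nu$ by at most $\tau V$. Indeed, the part of a feasible $\xi$ on the modified indices has norm at most $\tau V$, and the rest of $\xi$ was already feasible.

Third, we round each tolerance up to the grid $\{\tau V(1+\tau)^i:i\ge0\}$. This multiplies each $H_k^\nu$ by at most $1+\tau$. Dividing $\gamma$ by $1+\tau$ shows that the value also grows by at most this factor.

From now on, $N$, $n$ and the tolerances refer to the modified problem, while $V$ keeps its original value. The modified problem has value at most $(1+\tau)(1+2\tau)V/(1-\tau)$. A \emph{stage} is a maximal interval of indices on which both tolerances are constant.

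\subsubsection{Obtaining weights from duality}

The tolerances are now positive, so Slater's condition holds in~\eqref{eq:H}. Within a stage, only the first constraint that is present matters. Lagrange duality therefore gives, for $k<n$,
\[
H_k^\nu(u)=\inf_{w}\Big\{\sum_{j>k}\frac{u_j^2}{2w_{kj}^\nu}+\Gamma_k^\nu\Big\},\qquad
\Gamma_k^\nu=\frac12\sum_{j>k}(w_{kj}^\nu-w_{k,j-1}^\nu)(\sigma_j^\nu)^2 .
\]
Here $w_{kk}^\nu=0$, and $(w_{kj}^\nu)_{j>k}$ ranges over positive nondecreasing sequences that are constant on stages.

Let $\alpha_1,\dots,\alpha_n$ be positive with sum one. Put $\Lambda_k=\sum_{i\le k}\alpha_i$, $B_k=\sum_\nu\sum_{i<k}\alpha_i/w_{ik}^\nu$ and $\Gamma=\sum_\nu\sum_{k<n}\alpha_k\Gamma_k^\nu$. Then
\[
\min_kF_k=\inf_{\alpha,w}\Big\{\Gamma+\sum_{k=1}^n\Big(\alpha_k\gamma_ku_k-\Lambda_k\gamma_k^2+\frac12B_ku_k^2\Big)\Big\}.
\]
The expression in braces is continuous, and convex in the variables $(\alpha_k,\alpha_kw_{kj}^\nu)$, which range over a convex set. It is concave in $(\gamma_k^2,u_k^2)$, which we restrict to the compact convex set given by $\gamma_k\le1$ and $\|u\|\le1$. Under these conditions, Sion's theorem~\cite{Sion} allows us to exchange the maximum and the infimum. The maximum over $\gamma_k$ is at $\alpha_ku_k/(2\Lambda_k)$. Hence there are $\alpha$ and $w$ such that
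\begin{equation}\label{eq:dual}
C:=\max_k\Big\{\frac{\alpha_k^2}{2\Lambda_k}+B_k\Big\}\quad\text{satisfies}\quad
\frac C2+\Gamma\le\frac{(1+\tau)^2(1+2\tau)}{1-\tau}V\le2V .
\end{equation}
In particular, $\theta_k:=\alpha_k/\sqrt{\Lambda_k}$ satisfies $\alpha_k\le\theta_k\le\sqrt{2C}=o(1)$. Since $\Gamma_i^\nu\ge\frac12w_{ik}^\nu(\sigma_k^\nu)^2$ for $i<k$, we also have
\begin{equation}\label{eq:small}
\Lambda_{k-1}\delta_k\le\sum_\nu\sum_{i<k}\alpha_i\Big(\frac1{2w_{ik}^\nu}+\frac{w_{ik}^\nu(\sigma_k^\nu)^2}2\Big)\le\frac C2+\Gamma\le2V .
\end{equation}

Let $k_0$ be the first index with $\Lambda_{k_0-1}\ge\tau^2$. For small $V$ we have $k_0<N$ and $\Lambda_{k_0}=\tau^2+o(1)$. By~\eqref{eq:small}, the tolerances from $k_0$ on lie in $[\tau V,2V/\tau^2]$. We restrict the stages to $\{k_0+1,\dots,N\}$. Because of the grid, their number is then at most an integer $J$ that depends only on $\tau$. Put $m=\lceil J^3/\tau^2\rceil$.

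\subsubsection{Choosing the parameters}

The iterations before $k_0$ are not used. Iteration $k_0$ is the first iteration of the trapezoidal method, with $\kappa=\tau$ and $A_{k_0}=C_{k_0}=\bar C:=(1+3\tau)C$.

Call a stage \emph{long} if it has more than $2mJ$ iterations. Other stages are not used. In a long stage, the first $2mJ$ iterations are reserved for re-evaluations. The rest, called \emph{ordinary}, perform~\eqref{eq:method}, keeping their original indices. An ordinary iteration $k$ is \emph{active} if it is not the last of its stage and $\sum_\nu\alpha_k/w_{k,k+1}^\nu\le\tau C$.

Set $a_k=\theta_k\sqrt{A_{k-1}}$ for active $k$, and $a_k=0$ for all other $k$. Put $A_k=A_{k-1}+a_k$ for all $k>k_0$. For small $V$ we have $A_{k_0}\le\Lambda_{k_0}$, so induction gives $a_k\le\alpha_k$ and $A_k\le\Lambda_k$. For ordinary $k$, set
\[
b_k=\sum_\nu\frac{a_k}{w_{k,k+1}^\nu},\qquad C_k=\bar C-b_k-\sum_\nu\sum_{i<k}\frac{a_i}{w_{ik}^\nu}.
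\]
Since $b_k\le\tau C$, \eqref{eq:dual} gives $C_k\ge\frac12\theta_k^2+2\tau C\ge\frac12(1+2\tau)\theta_k^2$. As $(1-\tau)(1+2\tau)\ge1$, the last condition in~\eqref{eq:cond} holds.

Let $k^-$ be the iteration of the trapezoidal method that precedes $k$, and write $C_k=C_{k^-}-b_k+\rho_k$. Because $w$ is constant on stages, $\rho_k=0$ unless $k^-$ is the last iteration of an earlier long stage. In that case $a_{k^-}=0$ and
\[
\rho_k=\sum_\nu\sum_{i<k^-}a_i\Big(\frac1{w_{ik^-}^\nu}-\frac1{w_{ik}^\nu}\Big)\ge0 .
\]
So~\eqref{eq:cond} holds once we supply, at these iterations, an anchor of weight $c_k\ge\rho_k$. Elsewhere we take $c_k=0$.

\subsubsection{Constructing the anchors}

At the end of each long stage $S$ that has an active iteration, draw $m$ independent pairs $(i,\nu)$, with $i\in S$ active, according to
\[
\pi_{i\nu}=\frac{a_i/w_{i,i+1}^\nu}{b_S},\qquad b_S=\sum_{i\in S\text{ active}}b_i .
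\]
Applying~\eqref{eq:dual} at the last index of $S$ gives $b_S\le C$.

In every later long stage, re-evaluate each drawn pair as follows. If $\nu=h$, repeat the proximal call at $r_i$, obtaining $x'$, and put $\hat q=x_i-x'$. If $\nu=g$, repeat the gradient calls at $y_i$ and $y_{i+1}$, obtaining $s'$ and $s''$, and put $\hat q=\frac12(s'+s''-s_i-s_{i+1})$. In both cases $\|q_i^\nu-\hat q\|$ is at most the current tolerance of type $\nu$. The reserved iterations suffice for these calls.

For each draw, apply Lemma~\ref{lem:anchor} with $v=v_i$, $q=q_i^\nu$, and the values of $w_{i,\cdot}^\nu$ on $S$ and on the later long stages. At the first ordinary iteration $k$ of such a stage, the lemma provides a point $\hat z$, to which we give the weight
\[
\frac{a_i}{m\pi_{i\nu}}\Big(\frac1{w_{ik^-}^\nu}-\frac1{w_{ik}^\nu}\Big)\in\Big[0,\frac Cm\Big].
\]
The total weight $\hat\rho_k$ is a sum of at most $mJ$ independent terms. It has mean $\rho_k$ and variance at most $JC^2/m$. We add the point $x_0$ with weight $(\rho_k-\hat\rho_k)_+$, and let $c_k$ and $z_k$ be the total weight and the weighted average of all these points. Then $c_k\ge\rho_k$.

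\subsubsection{Bounding the function values}

We apply Proposition~\ref{prop:method}, which holds for every realization, and output the last iterate $\hat x$. By convexity, $\frac{c_k}2\|z_k-x^*\|^2$ is at most the sum of the corresponding terms for the individual points. The expected total contribution of the points $x_0$ is at most $\frac12J\sqrt{JC^2/m}\le\tau C/2$.

By Lemma~\ref{lem:anchor}, the total contribution of one draw is at most $a_iZ_i^\nu/(m\pi_{i\nu})$, where
\[
Z_i^\nu=\frac{\|v_i-x^*\|^2}{2w_{i,i+1}^\nu}-\ip{q_i^\nu}{v_i-x^*}+\Gamma_i^\nu .
\]
Here the last sum in the lemma is at most $\Gamma_i^\nu$, because increments of $w$ in unused stages are charged at a later and smaller tolerance, or not at all.

For active $i\in S$ we have $i+1\in S$, so $Z_i^\nu$ is determined before the draws from $S$. On a given problem all these variables are bounded. The expected contribution of all draws is therefore at most $\mathbb E\sum_{i,\nu}a_iZ_i^\nu$. When this is added to the last sum in~\eqref{eq:general}, all terms involving $x^*$ cancel. What remains is $\sum_{i,\nu}a_i\Gamma_i^\nu\le\Gamma$.

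For the other terms, we use $A_k\le1$, $A_k/A_{k-1}\le1+\sqrt2$, $\delta_k\le2V/\tau^2$ and $N\le\lceil1/(\tau\sqrt V)\rceil$. They give $\delta_{k_0}=o(1)$ and
\[
\sum_{k>k_0}\frac{4A_k^2\delta_k^2}{\tau A_{k-1}}\le\frac{40NV^2}{\tau^5}=o(V).
\]
Thus, by~\eqref{eq:dual},
\begin{equation}\label{eq:almost}
A_N\,\mathbb E\big[f(\hat x)-f(x^*)\big]\le(1+o(1))\frac{\bar C}2+\frac{\tau C}2+\Gamma+o(V)\le\big(1+O(\tau)+o(1)\big)V .
\end{equation}

It remains to bound $A_N$ from below. For $k>k_0$ we have $\Lambda_k/\Lambda_{k-1}=1+o(1)$, so $\sqrt{\Lambda_k}-\sqrt{\Lambda_{k-1}}\le(1+o(1))\theta_k/2$. Hence $\frac12\sum_{k>k_0}\theta_k\ge1-\tau-o(1)$.

By~\eqref{eq:dual} at the last index of a stage, at most $1/\tau$ of its other indices have $\sum_\nu\alpha_k/w_{k,k+1}^\nu>\tau C$. So at most $J(2mJ+1+1/\tau)+1$ indices in $(k_0,n]$ are not active, and their $\theta_k$ sum to $o(1)$. For active $k$,
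\[
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\theta_k}2\sqrt{\frac{A_{k-1}}{A_k}}\ge\frac{\theta_k}2-\frac{\sqrt{2C}}4\log\frac{A_k}{A_{k-1}} .
\]
The logarithms sum to at most $\log(1/C)$, and $\sqrt C\log(1/C)=o(1)$. Therefore $\sqrt{A_N}\ge1-\tau-o(1)$. The proposition follows from~\eqref{eq:almost} by choosing first $\tau$ and then $v_\eta$.\qed

\subsection{Explicit rates}

We prove Proposition~\ref{prop:explicit}. Multiply $F_{N-m+i}$ by $i$ and sum over $1\le i\le m$. Since $i\gamma_ku_k-\frac{i(i+1)}2\gamma_k^2\le\frac12u_k^2$, we get
\[
\frac{m(m+1)}2\min_kF_k\le\frac12+\sum_{i=1}^mi\,H_{N-m+i}(u).
\]
The first bound in~\eqref{eq:explicit} follows from~\eqref{eq:Hfacts}. For the second, take $m=N$ and let $u^{(i)}$ be the part of $u$ with indices in $[2^i,2^{i+1})$. By~\eqref{eq:H}, $H_k(u)\le\sum_{i:\,2^{i+1}>k}\delta_{2^i}\|u^{(i)}\|$. Hence $\sum_kkH_k(u)\le2\sum_i4^i\delta_{2^i}\|u^{(i)}\|$, and the Cauchy--Schwarz inequality gives the bound.

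If $\delta_k\to0$, the first bound with $m=\lceil N/2\rceil$ gives $V_N\to0$. So $\Err_N\sim V_N$ by Propositions~\ref{prop:lower} and~\ref{prop:upper}.

For a lower estimate, fix $r\in(0,1]$. Put $Q=(1-r^2)/(N+1+\log N)$ and $Z=Q/(N+1)+r\delta_N$, and take
\[
\gamma_k^2=\frac Q{k(k+1)},\quad u_k^2=\frac{Q(k+1)}k\quad(k\le N),\qquad u_n=r,\quad\gamma_n=\frac Zr .
\]
Then $\|u\|\le1$, and~\eqref{eq:Hfacts} gives $F_k\ge Z-Z^2/r^2$ for all $k$. Hence
\begin{equation}\label{eq:lowerexp}
V_N\ge(1-o(1))\Big(\frac{1-r^2}{N^2}+r\delta_N\Big).
\end{equation}

For necessity in (a), take $r=1$ in~\eqref{eq:lowerexp}. For necessity in (b), suppose that $\limsup N^2\delta_N>0$, and take $r$ smaller than this limit superior. Then $\limsup N^2V_N>1$.

For sufficiency, note that~\eqref{eq:explicit} implies $V_N\le m^{-2}+\delta_{N-m+1}$. Taking $m=\lceil tN\rceil$ with $0<t<1$ proves (a). Letting $t\to1$, and $r\to0$ in~\eqref{eq:lowerexp}, proves (b). For (c), take $r=1$ and $m=\lceil N^{(2+\alpha)/4}\rceil$.\qed

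\subsection{Trapezoidal method at all iterations}

We prove Proposition~\ref{prop:anytime}. The sequence $T_k$ is nondecreasing, with $T_1=1$, $T_k\le T_{k-1}+1$ and $\delta_k\le T_k^{-2}$. Let $D_k=A_k/T_k^2$. With $T=T_{k-1}\ge1$,
\[
\frac{D_k}{D_{k-1}}\ge\frac{T^2+4T}{(T+1)^2}\ge1+\frac1{4T}.
\]
So $C_k=16D_{k-1}$ is increasing, $c_k\ge0$, and~\eqref{eq:cond} holds. Moreover,
\[
b_k=\frac{4D_{k-1}}T\le16(D_k-D_{k-1}),\qquad\frac{a_k^2\delta_k^2}{2b_k}\le\frac{b_k}2,\qquad\frac{8A_k^2\delta_k^2}{A_{k-1}}\le\frac{200D_{k-1}}{T^2}\le50b_k .
\]
Proposition~\ref{prop:method} and Young's inequality now give
\[
A_k\big(f(x_k)-f(x^*)\big)\le\frac92+\frac{C_k-1}2+51\sum_{i=2}^kb_i\le4+8D_k+816(D_k-1)\le824D_k .
\]

For the lower bound at horizon $N$, put $T=T_N$ and $Z=1/(20T^2)$. Let $j$ be the last index in $\{1,\dots,N\}$ with $T_j=\delta_j^{-1/2}$, or $j=0$ if there is none. Then $n-j\le T+1\le2T$, and $\delta_j\ge T^{-2}$ if $j\ge1$.

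Take $u_k^2=1/(4T)$ for $k>j$, and $u_j^2=1/2$ if $j\ge1$. On these indices take $\gamma_k=Z/u_k$, and elsewhere take $\gamma_k=u_k=0$. Then $\|u\|\le1$ and $\sum_k\gamma_k^2\le10T^2Z^2=Z/2$. For $k<j$, \eqref{eq:Hfacts} gives $H_k\ge\delta_j/\sqrt2\ge Z$. Hence $F_k\ge Z/2$ for every $k$, and Proposition~\ref{prop:lower} gives $\Err_N\ge1/(40T^2)$.\qed

\end{document}
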